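\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cb}{\mathcal{C}_{\mathrm{blind}}}
\newcommand{\Ci}{\mathcal{C}_{\mathrm{iid}}}
\newcommand{\MP}{Co(\mathcal{M})}

\title{Scheduling a Quantum Switch Without Observing Its Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a slotted quantum switch with two-party requests, Bernoulli entanglement generation, finite memories and decoherence. A scheduler is \emph{blind} if it sees the request queues and the outcomes of its own attempts, but never the memories. The LP-based scheduler of Srikant is blind, and we ask how much throughput any such scheduler can deliver. For every graph and all node parameters, we determine the blind capacity region within a factor of three, and we give a polynomial-time blind algorithm that attains the inner bound. For identical nodes with generation probability $\lambda$ and decoherence probability $\mu$, we show that the largest fraction $\rho$ of the full capacity region that blind scheduling guarantees on every graph satisfies
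\[
\frac{\mu^2}{\lambda}+(1-\lambda)(1-\mu)\;\le\;\frac1\rho\;\le\;\frac{(\lambda+\mu)^2}{\lambda}+2,
\]
whatever the buffer size. A constant fraction therefore survives exactly when $\mu=O(\sqrt\lambda)$, whereas the earlier guarantee is zero once $\mu\ge2\lambda$. The additive constant $2$ is optimal for schedulers that draw i.i.d.\ matchings over long frames.
\end{abstract}

\section{Introduction}

A quantum switch has two kinds of queues: requests wait at the edges of a graph, and perishable entanglements wait at its nodes. Bhambay, Vasantam and Walton \cite{BVW} characterized its capacity region and gave a throughput-optimal policy, based on a Markov decision process over the joint state of all memories. Srikant \cite{Srikant} replaced this process by a linear program and obtained a polynomial-time algorithm that stabilizes a fraction
$\Gamma_{\mathrm{coh}}=\min_{uv\in E}(C_u+C_v-1)^+$
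of the capacity region. Here $C_v$ is the probability that a single-node reference chain is nonempty.

Srikant's algorithm saves information as well as computation. Like the classical schedulers for packet switches \cite{TE,McKeown,DP}, it chooses matchings from the request queues alone, so the state of the memories never has to reach the controller. Its guarantee is strong when the memories are good, but for identical nodes it vanishes once $\mu\ge 2\lambda$. Is this loss forced by not observing the memories? More generally, what is the capacity region of a quantum switch whose scheduler is blind? The difficulty is that a blind scheduler can still learn. Each attempt reveals whether two memories are both nonempty, and failed attempts correlate the scheduler's beliefs across the graph.

Two other lines of work are related. The first concerns scheduling over unmeasured Markov channels. Li and Neely \cite{LN} gave inner and outer bounds on the capacity region, Guha, Munagala and Shi \cite{GMS} gave constant-factor index policies, and \cite{Restless} considers matchings. In these channel models each link has its own independent hidden chain. In a quantum switch the hidden states sit at the nodes, are shared among edges, and are consumed by service.

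The second is dynamic matching with abandonment \cite{Collina,AS}, where Arnosti, Niazadeh, Nuti and Simon \cite{ANNS} recently obtained the optimal competitive ratio $1/2$. Their planner works in continuous time and sees who is waiting, so it never spends time searching for a partner. That search is the cost we quantify. Two of our ingredients have counterparts in \cite{ANNS}: a stochastic comparison with the system that makes no matches, and the pruning of the set of allowed pairs. Our comparison holds for finite buffers and conditionally on an arbitrary adaptive history.

Our results, all in the model of \cite{Srikant}, are the following.
\begin{itemize}
\item We show that, up to a constant factor, blindness adds a single constraint to the capacity region $\C$. Let $a_v$ be the availability of memory $v$ when it is never used, and let $\A$ be the matching polytope with coordinate $uv$ scaled by $a_ua_v$. For every switch, the blind capacity region lies between $\frac13(\A\cap\C)$ and $\A\cap\C$ (Theorem~\ref{thm:region}).
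\item We give a polynomial-time blind algorithm that stabilizes all arrival rates strictly inside the inner bound (Theorem~\ref{thm:stable}). Its frame length does not depend on the graph or on the buffer sizes.
\item For identical nodes, we determine the worst-case factor lost to blindness: it is $\mu^2/\lambda+O(1)$ (Theorem~\ref{thm:price}). As $\mu\to0$ with $\lambda/\mu^2\to0$, the fraction guaranteed by our algorithm is asymptotic to $\lambda/\mu^2$, and no blind scheduler guarantees asymptotically more. On large complete graphs, the algorithm of \cite{Srikant} achieves at most $\lambda^2/\mu^2$.
\item We show that both constants in our main inequality are optimal for mixtures of i.i.d.\ schedules (Theorem~\ref{thm:tight}).
\end{itemize}

\section{System Model and Problem Formulation}

The switch is a simple graph $G=(V,E)$. Node $v$ has parameters $\lambda_v,\mu_v\in(0,1)$ and a buffer of size $1\le B_v<\infty$, which holds $L_v(t)$ entanglements at the start of slot $t$. Let $I_v(t)=\ind\{L_v(t)>0\}$. Edge $e$ has $R_e(t)$ waiting requests. All queues start empty, and each slot proceeds as follows.
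\begin{enumerate}
\item \textit{Schedule:} A matching $M(t)$ is chosen. Without loss of generality, it omits edges with no waiting request.
\item \textit{Service:} Edge $e=uv$ receives service $S_e(t)=\ind\{e\in M(t)\}I_u(t)I_v(t)$. Node $v$ is left with $K_v(t)=L_v(t)-S_v(t)$ entanglements, where $S_v=\sum_{e\in\delta(v)}S_e$. A failed attempt consumes nothing.
\item \textit{Decoherence:} Of these, $J_v(t)\sim\mathrm{Binom}(K_v(t),1-\mu_v)$ survive.
\item \textit{Arrivals:} $L_v(t+1)=\min(B_v,J_v(t)+Y_v(t))$ with $Y_v(t)\sim\mathrm{Bernoulli}(\lambda_v)$, and $R_e(t+1)=R_e(t)-S_e(t)+A_e(t)$.
\end{enumerate}
The request arrivals are i.i.d.\ over time, with means $\nu_e$ and finite variances $\sigma_e^2$. Each node uses its own independent coins for decoherence and arrivals. We write $\mu_{\min}=\min_v\mu_v$ and $x(v)=\sum_{e\in\delta(v)}x_e$, and $\MP$ denotes the matching polytope.

\subsection{Blind Scheduling and Capacity Regions}

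We collect the request arrivals and the scheduler's own coins into a seed $\omega$, independent of the nodes' coins. A \emph{policy} chooses $M(t)$ as a function of $\omega$ and $L(0),\dots,L(t)$. It is \emph{blind} if $M(t)$ is a function of $\omega$ and the past services $S(0),\dots,S(t-1)$. Every rule based on present and past request queue lengths is blind. A policy is \emph{i.i.d.} if it draws the matchings independently from one fixed distribution, as it can when requests are always waiting.

A policy \emph{supports} $x\in\mathbb R_+^E$ if $\liminf_T\frac1T\sum_{t<T}\E S_e(t)\ge x_e$ for all $e$. Let $\C$ and $\Cb$ be the closures of the sets of vectors supported by all policies and by blind policies, respectively. Let $\Ci$ be the closed convex hull of the vectors supported by i.i.d.\ policies. Then $\Ci\subseteq\Cb\subseteq\C$, and all three sets are convex and down-closed.

We call the switch \emph{stable} if $\limsup_T\frac1T\sum_{t<T}\sum_e\E R_e(t)<\infty$. A queue falls by at most one per slot, so stability implies $\E R_e(T)/T\to0$, and hence that $\nu$ is supported. In particular, no blind scheduler is stable outside $\Cb$. Up to its boundary, $\C$ is the capacity region of \cite{BVW,Srikant}.

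For a region $\mathcal K$, the \emph{load} of $x$ is $\|x\|_{\mathcal K}=\inf\{r>0:x\in r\mathcal K\}$.

\section{A Blind Algorithm and Its Achievable Throughput}

The \emph{idle chain} of node $v$ is the Markov chain that $L_v$ follows when $v$ is never served. Let $P_v$ be its transition matrix, $\pi_v$ its stationary law, and $a_v=1-\pi_v(0)$. For $e=uv$ put $a_e=a_ua_v$, and define
\[
\A=\{x\ge0:(x_e/a_e)_{e\in E}\in\MP\}.
\]
These are the rates we would obtain if service did not deplete the memories. To account for depletion, let
\[
\beta_v=(1-\lambda_v)(1-\mu_v),\qquad b_v=1-\frac{\lambda_v}{a_v},\qquad c_v=\frac{b_v}{\lambda_v},\qquad \kappa_{uv}=\frac{\min(\mu_u,\mu_v)}{\lambda_u\lambda_v},
\]
and define the $E\times E$ matrix $D$ by
\[
(Dx)_e=c_u\,x(u)+c_v\,x(v)+\kappa_e\,x_e,\qquad e=uv.
\]
Lemma~\ref{lem:idle} below shows that $c_v>0$. Thus $D$ is symmetric and entrywise nonnegative, and it is positive definite because $x^{\top}Dx=\sum_vc_vx(v)^2+\sum_e\kappa_ex_e^2$. Our inner bound is
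\[
\Q=\{x\ge0:\|x\|_\A+\|Dx\|_\infty\le1\}.
\]
By Edmonds' description of $\MP$ \cite{Edmonds}, maximizing $w\cdot x$ over $\Q$ is the following LP in $(x,\alpha)$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_e w_ex_e\\
\text{subject to}\quad&\textstyle\sum_{e\in\delta(v)}x_e/a_e\le\alpha,&&\forall v\in V,\\
&\textstyle\sum_{e\in E(U)}x_e/a_e\le\alpha\,\frac{|U|-1}2,&&\forall U\subseteq V,\ |U|\ge3\text{ odd},\\
&(Dx)_e\le1-\alpha,\quad x_e\ge0,&&\forall e\in E.
\end{aligned}
\end{equation}

\paragraph{Scheduling Algorithm} At each time $kT$, set $w_e=(R_e(kT)-T)^+$. If $w=0$, idle for $T$ slots. Otherwise:
\begin{enumerate}
\item \textit{Solve.} Find an optimal solution $(x,\alpha)$ of \eqref{eq:LP}. Since $w\neq0$, we have $x\ne0$ and $\alpha>0$. Let $E_0=\{e:x_e>0\}$.
\item \textit{Prune.} Let $N$ be the $E_0\times E_0$ submatrix of $D$ plus the diagonal matrix with entries $\alpha/x_e$. Compute
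\begin{equation}\label{eq:QP}
\xi=\arg\min\big\{\tfrac12\,y^{\top}Ny-w\cdot y\;:\;y\in\mathbb R_+^{E_0}\big\}.
\end{equation}
Set $z_e=x_e/(\alpha a_e)$ if $\xi_e>0$, and $z_e=0$ on all other edges. Then $z\in\MP$.
\item \textit{Sample.} Write $z$ as a convex combination of matchings, and draw $M(t)$ independently from it in each of the next $T$ slots.
\end{enumerate}

The LP and the decomposition can be computed in polynomial time using odd-set separation \cite{PR,GLS}, and so can the convex quadratic program \eqref{eq:QP} \cite{KTK}. Each $a_v$ is found once, from a linear system of size $B_v+1$. The work per frame is thus polynomial in $|V|$, $\max_vB_v$ and the bit length of the data.

\subsection{Limits on Throughput}

We begin with the idle chain of one node and omit the node index. Let $f_j(l)=P^j(l,\{1,\dots,B\})$ be the probability of being nonempty $j$ steps after starting at $l$, and let $d_j=f_j(1)-f_j(0)$. The mean of $f_j$ under $\pi$ is $a$.

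\begin{lemma}[The Idle Chain]\label{lem:idle}\leavevmode
\begin{enumerate}
\item[(a)] $(1-a)\lambda\le\mu a$ and $\beta\le b\le1-\mu$.
\item[(b)] $0\le f_j(l)-f_j(l-1)\le d_j$ for $1\le l\le B$, and $\sum_{j\ge1}d_j=ac$.
\item[(c)] $f_j(0)\ge a\,(1-(1-\mu)^j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Balance at state $0$ gives $(1-a)\lambda=(1-\lambda)\sum_{l\ge1}\pi(l)\mu^l\le(1-\lambda)\mu a$. This yields the first inequality, and it rearranges to $\beta\le b$. Entanglements cannot decohere faster than they arrive, so $\mu a\le\lambda$, which is $b\le1-\mu$.

Suppose $f$ is nondecreasing and concave. Then so is $g(k)=\E f(\min(B,k+Y))$, and
\[
Pf(l)-Pf(l-1)=(1-\mu)\,\E[g(X+1)-g(X)],\qquad X\sim\mathrm{Binom}(l-1,1-\mu).
\]
The right side is nonnegative, nonincreasing in $l$, and at most $(1-\mu)(f(1)-f(0))$. By induction from $f_0(l)=\ind\{l>0\}$, every $f_j$ is nondecreasing and concave, and $d_{j+1}\le(1-\mu)d_j$.

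Finally, $f_{j+1}(0)=f_j(0)+\lambda d_j$ and $f_j(0)\to a$, so $a-f_j(0)=\lambda\sum_{i\ge j}d_i$. Taking $j=0$ and using $d_0=1$ gives $\sum_{j\ge1}d_j=a/\lambda-1=ac$. Part (c) follows from $d_{i+j}\le(1-\mu)^jd_i$.
\end{proof}

The next lemma drives both the outer and the inner bound. It says that nothing a blind scheduler observes can make a memory look fuller than an unused one, even to someone who also sees all the other memories. Let $\G_v(t)$ be the $\sigma$-field generated by $\omega$, all coins of the nodes other than $v$, and $S(0),\dots,S(t-1)$. Under a blind policy, $M(t)$ and all $L_u(t)$ with $u\neq v$ are $\G_v(t)$-measurable.

\begin{lemma}[Conditional Domination]\label{lem:dom}
Under any blind policy, the conditional law of $L_v(t)$ given $\G_v(t)$, and that of $K_v(t)$ given $\G_v(t+1)$, are stochastically dominated by $\pi_v$.
\end{lemma}

\begin{proof}
Stochastic domination is not preserved by conditioning on a success, so we use the hazard rate order, with standard total positivity arguments (see \cite{SS}). For a law $\eta$ on the nonnegative integers, let $\bar\eta(k)=\eta(\{k,k+1,\dots\})$. Write $\eta\preceq\zeta$ if $\bar\eta=\phi\,\bar\zeta$ for some nonincreasing $\phi\ge0$. This relation is transitive. It implies stochastic domination because $\phi(0)=1$, and the point mass $\delta_0$ lies below every law.

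Let $\eta^-$ be the law of $X-1$ given $X\ge1$, where $X\sim\eta$. Its tail is $\bar\eta(k+1)/\bar\eta(1)$, so $\eta\preceq\zeta$ implies $\eta^-\preceq\zeta^-$ whenever $\eta\ne\delta_0$.

\medskip
\textit{Step 1: $\eta\preceq\zeta$ implies $\eta P\preceq\zeta P$.}
Decoherence and arrival each map a tail $\bar\zeta$ to $W\bar\zeta$ for a stochastic matrix $W$. For decoherence, $W(k,\cdot)$ is the law of the time $\tau_k$ of the $k$th success in Bernoulli$(1-\mu)$ trials, with $\tau_0=0$. For arrival, it is the law of $(k-Y)^+$. In both cases,
\[
W(k,j)\,W(k+1,i)\le W(k,i)\,W(k+1,j)\qquad\text{for }i<j.
\]
Indeed, the left side is zero for arrival and for $k=0$. For decoherence with $j\ge k\ge1$, the ratio $W(k+1,j)/W(k,j)=\frac{j-k}{k}\cdot\frac{1-\mu}{\mu}$ increases with $j$.

Hence the laws proportional to $W(k,\cdot)\bar\zeta(\cdot)$ increase with $k$ in likelihood ratio order. The mean of a nonincreasing $\phi$ under these laws is therefore nonincreasing. That is,
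\begin{equation}\label{eq:avg}
k\mapsto\frac{W(\phi\bar\zeta)(k)}{W\bar\zeta(k)}\quad\text{is nonincreasing where the denominator is positive.}
\end{equation}
So both operations preserve $\preceq$. Truncation at $B$ multiplies all tails by $\ind\{k\le B\}$ and also preserves it.

\medskip
\textit{Step 2: $\pi^-\preceq\pi$.}
Say that $\zeta$ has a log-concave tail if $\bar\zeta(k+1)=r(k)\bar\zeta(k)$ for some nonincreasing $r\ge0$. We must show that $\pi$ has this property. Since $\delta_0$ has it and $\pi=\lim_j\delta_0P^j$, it suffices to show that each operation preserves it.

For decoherence, $W\bar\zeta(k+1)=W(\phi\bar\zeta)(k)$ with the nonincreasing function $\phi(j)=\E[r(j)\cdots r(j+\tau_1-1)]$, so \eqref{eq:avg} applies. After an arrival, the new ratio at $k$ is a weighted mean of $r(k-1)$ and $r(k)$, where $r(-1)=1$, so it is nonincreasing. Truncation sets $r(k)=0$ for $k\ge B$.

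\medskip
\textit{Step 3: Induction on $t$.}
Let $\eta_t$ be the law of $L_v(t)$ given $\G_v(t)$. We have $\eta_0=\delta_0$. Suppose that $\eta_t\preceq\pi$. The only new information in $\G_v(t+1)$ is $S_v(t)$.

If $M(t)$ does not pair $v$ with a nonempty node, which is a $\G_v(t)$-measurable event, then $S_v(t)=0$ and $K_v(t)$ has conditional law $\eta_t$. Otherwise $S_v(t)=I_v(t)$, and $K_v(t)$ has conditional law $\delta_0$ or $\eta_t^-\preceq\pi^-\preceq\pi$. In every case this law is $\preceq\pi$. The coins of $v$ in slot $t$ are independent of $K_v(t)$ and $\G_v(t+1)$ jointly, so Step 1 gives $\eta_{t+1}\preceq\pi P=\pi$.
\end{proof}

Applying Lemma~\ref{lem:dom} at $v$ and then at $u$, we find that every blind policy satisfies
\begin{equation}\label{eq:ceiling}
\E S_e(t)\le a_v\,\E[\ind\{e\in M(t)\}I_u(t)]\le a_ua_v\,\Prob(e\in M(t)),\qquad e=uv.
\end{equation}
Averaging over time gives $\Cb\subseteq\A$.

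The next bound holds for all policies. The two balance inequalities in its proof are discrete-time versions of the LP constraints of Aouad and Sar{\i}ta\c{c} \cite{AS}.

\begin{lemma}[Depletion Bound]\label{lem:outer}
Let $x\in\C$ and $u\ne v$, with $x_{uv}=0$ if $uv\notin E$. Then
\[
c_u\,x(u)+c_v\,x(v)+\kappa_{uv}\,x_{uv}\le b_u+b_v+\min(\mu_u,\mu_v)\le2.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that some policy supports $x$. Choose a sequence of horizons along which the time averages of all $\E S_e(t)$ and $\E K_v(t)$ converge, to $s_e\ge x_e$ and $k_v$. Conservation of entanglements gives
\begin{equation}\label{eq:cons}
s(v)+\mu_vk_v\le\lambda_v.
\end{equation}
The quantity $\min(L_u,L_v)$ drops by one whenever $uv$ is served. It can rise only in the arrival phase, and then by at most $Y_uY_v+Y_u(1-Y_v)J_v+Y_v(1-Y_u)J_u$. Hence
\[
s_{uv}\le\lambda_u\lambda_v+\lambda_u\beta_vk_v+\lambda_v\beta_uk_u.
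\]
Multiplying by $\kappa_{uv}$ and using $\beta\le b$, we get $\kappa_{uv}s_{uv}\le\min(\mu_u,\mu_v)+c_u\mu_uk_u+c_v\mu_vk_v$. Now add $c_us(u)+c_vs(v)$ and apply \eqref{eq:cons}. The last inequality of the lemma follows from $b\le1-\mu$.
\end{proof}

\subsection{Achievable Throughput}

Lemma 1 of \cite{Srikant} charges a memory for every attempt. We charge it only for successes, as is done in contention resolution for matchings \cite{EFGT}. This allows a node to be scheduled far more often than it generates entanglements.

\begin{lemma}[Joint Availability]\label{lem:joint}
Fix a blind policy, a time $t_0$, and a $\sigma$-field $\F\subseteq\sigma(\omega,S(0),\dots,S(t_0-1))$. Let $s=\frac1T\sum_{t=t_0}^{t_0+T-1}\E[S(t)\mid\F]\in\mathbb R^E$. Then for each $e=uv$,
\[
\frac1T\sum_{t=t_0}^{t_0+T-1}\E[I_u(t)I_v(t)\mid\F]\;\ge\;a_e\Big(1-(Ds)_e-\frac2{\mu_{\min}T}\Big).
\]
\end{lemma}

\begin{proof}
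All expectations are conditional on $\F$, which is contained in $\G_u(t)$ and $\G_v(t)$ for $t\ge t_0$. Name the endpoints so that $\mu_u\le\mu_v$. Define
\[
H_t=\sum_{j\ge0}\big(f_j^u(L_u(t))\,f_j^v(L_v(t))-a_e\big),
\]
a geometrically convergent series. The two nodes move from $K(t)$ to $L(t+1)$ by independent steps of their idle chains. Therefore
\begin{equation}\label{eq:poisson}
\E[H_t-H_{t+1}]=\E[I_uI_v]-a_e+\sum_{j\ge1}\E\big[f_j^u(L_u)f_j^v(L_v)-f_j^u(K_u)f_j^v(K_v)\big],
\end{equation}
where all variables on the right are taken at time $t$. By Lemma~\ref{lem:idle}(b),
\[
f_j^u(L_u)f_j^v(L_v)-f_j^u(K_u)f_j^v(K_v)\le d_j^u\,S_u\,f_j^v(K_v)+d_j^v\,S_v\,f_j^u(L_u).
\]
The variable $S_u$ is $\G_v(t+1)$-measurable, and $S_v-S_e$ is $\G_u(t)$-measurable. Lemma~\ref{lem:dom} and the bound $f^u_j\le1$ thus give
\[
\E[S_uf_j^v(K_v)]\le a_v\,\E S_u,\qquad \E[S_vf_j^u(L_u)]\le a_u\,\E[S_v-S_e]+\E S_e .
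\]
Since $\sum_{j\ge1}d_j=ac$, the sum in \eqref{eq:poisson} is at most
\[
a_e\Big(c_u\,\E S_u+c_v\,\E S_v+c_v\frac{1-a_u}{a_u}\,\E S_e\Big)\le a_e\,(D\,\E S(t))_e.
\]
Here we used $c_v\le1/\lambda_v$ and $(1-a_u)/a_u\le\mu_u/\lambda_u$.

Summing \eqref{eq:poisson} over the frame now yields
\[
\sum_t\E[I_u(t)I_v(t)]\ge Ta_e\big(1-(Ds)_e\big)+\E H_{t_0}-\E H_{t_0+T}.
\]
Two applications of Lemma~\ref{lem:dom} give $\E H_{t_0+T}\le0$. Lemma~\ref{lem:idle}(b) and (c) give $H_{t_0}\ge-a_e(1/\mu_u+1/\mu_v)$.
\end{proof}

Lemma~\ref{lem:joint} bounds the service on an edge in terms of the service on its neighbors, which may exceed what the LP planned. The pruning step, together with the symmetry of $D$, turns this implicit bound into an explicit one.

\begin{lemma}[Weight of a Frame]\label{lem:frame}
In the setting of Lemma~\ref{lem:joint}, let $w\ge0$ be nonzero and $\F$-measurable. Suppose the matchings of the frame are drawn with fresh coins according to Steps 1--3 of the algorithm. Then $z_e>0$ only if $w_e>0$, and for $T\ge2/\mu_{\min}$,
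\[
w\cdot s\ge\Big(1-\frac2{\mu_{\min}T}\Big)\max_{y\in\Q}w\cdot y.
\]
\end{lemma}

\begin{proof}
Both $s$ and $x$ vanish outside $E_0$, so we regard them as vectors on $E_0$. The optimality conditions of \eqref{eq:QP} state that $(N\xi)_e\ge w_e$, with equality if $\xi_e>0$. In that case $w_e\ge N_{ee}\xi_e>0$, which proves the first claim.

Let $\gamma=1-2/(\mu_{\min}T)$. If $\xi_e=0$, then $s_e=0$. If $\xi_e>0$, then, since $M(t)$ is independent of $L(t)$ given $\F$, Lemma~\ref{lem:joint} gives $s_e\ge(x_e/\alpha)(\gamma-(Ds)_e)$. This is $(Ns)_e\ge\gamma$. The LP constraints give $(Nx)_e=(Dx)_e+\alpha\le1$ on $E_0$. As $N$ is symmetric,
\[
w\cdot s=\xi^{\top}Ns\ge\gamma\sum_e\xi_e\ge\gamma\,\xi^{\top}Nx\ge\gamma\,w\cdot x.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:stable}
Suppose that $(1+\epsilon)\nu\in\Q$ for some $\epsilon\in(0,1]$, and let $T\ge8/(\epsilon\mu_{\min})$. Then the algorithm stabilizes the switch, and for every $m\ge1$,
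\[
\frac1m\sum_{k<m}\sum_e\nu_e\,\E R_e(kT)\le\frac1\epsilon\Big(\sum_e\sigma_e^2+3T|V|\Big).
\]
\end{theorem}

\begin{proof}
We use the quadratic drift over a frame, as in \cite{Srikant}. Let $\F$ be the scheduler's history at time $kT$, let $R=R(kT)$, and let $s$ be as in Lemma~\ref{lem:joint} with $t_0=kT$.

\medskip
\textit{Step 1: Service in one frame.}
An edge with $z_e>0$ has $R_e>T$, so it has a waiting request throughout the frame. Lemma~\ref{lem:frame} gives
\[
R\cdot s\ge w\cdot s\ge(1-\epsilon/4)(1+\epsilon)\,w\cdot\nu\ge(1+\epsilon/2)\,w\cdot\nu,
\]
and this also holds when $w=0$. Since $\nu\in\MP$, we have $\sum_e\nu_e\le|V|/2$, and so $w\cdot\nu\ge R\cdot\nu-T|V|/2$. Hence
\[
R\cdot(\nu-s)\le-\tfrac\epsilon2R\cdot\nu+\tfrac34T|V|.
\]

\medskip
\textit{Step 2: Drift.}
With sums over $t$ taken over the frame, the conditional drift of $\frac12\sum_eR_e^2$ is at most
\[
T\,R\cdot(\nu-s)+\frac12\sum_e\E\Big[\Big(\sum_tA_e(t)\Big)^2+\Big(\sum_tS_e(t)\Big)^2\,\Big|\,\F\Big]
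\le-\frac{\epsilon T}2R\cdot\nu+\frac T2\sum_e\sigma_e^2+\frac54T^2|V|.
\]
Taking expectations and summing over $k<m$ gives the stated bound. Edges with $\nu_e=0$ have no requests, and $\E R_e$ grows by at most $T\nu_e$ within a frame. Stability follows.
\end{proof}

We can now describe the blind capacity region.

\begin{theorem}\label{thm:region}
For every switch and every $x\ge0$,
\begin{equation}\label{eq:main}
\max\{\|x\|_\A,\|x\|_\C\}\le\|x\|_{\Cb}\le\|x\|_{\Ci}\le\|x\|_\Q\le\|x\|_\A+2\|x\|_\C .
\end{equation}
In particular, $\frac13(\A\cap\C)\subseteq\Q\subseteq\Cb\subseteq\A\cap\C$. With $\epsilon$ and $T$ as in Theorem~\ref{thm:stable}, the algorithm is stable whenever $3(1+\epsilon)\nu\in\Cb$.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:ceiling} and $\Cb\subseteq\C$, and the second from $\Ci\subseteq\Cb$.

For the third, fix a nonzero $w\ge0$ and use the corresponding i.i.d.\ policy forever. The memories then form a finite Markov chain, so the average service rates converge to some $s\in\Ci$. By Lemma~\ref{lem:frame}, $w\cdot s\ge\max_{y\in\Q}w\cdot y$. Since $\Ci$ is closed, convex and down-closed, separation gives $\Q\subseteq\Ci$.

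Finally, $\|x\|_\Q=\|x\|_\A+\|Dx\|_\infty$, and $\|Dx\|_\infty\le2\|x\|_\C$ by Lemma~\ref{lem:outer}.
\end{proof}

\section{The Cost of Blindness as a Function of Switch Parameters}

From now on all nodes have the same parameters $(\lambda,\mu,B)$, and we drop the subscripts. Let $\rho$ be the largest number such that $\rho\,\C\subseteq\Cb$ on every graph, and define $\rho_{\mathrm{iid}}$ in the same way from $\Ci$.

A rough count suggests the answer. An entanglement lives for about $1/\mu$ slots. It can be tried against one partner per slot, and each partner is nonempty with probability at most $\lambda/\mu$. It therefore meets at most about $\lambda/\mu^2$ partners in its life. The next theorem shows that this quantity determines the worst case.

\begin{theorem}\label{thm:price}
For all $\lambda,\mu\in(0,1)$ and $B\ge1$,
\[
\frac{\mu^2}{\lambda}+(1-\lambda)(1-\mu)\;\le\;\frac1\rho\;\le\;\frac1{\rho_{\mathrm{iid}}}\;\le\;\frac{\lambda}{a^2}+2\;\le\;\frac{(\lambda+\mu)^2}{\lambda}+2.
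\]
Moreover, $\C\subseteq(\lambda/a^2+2)\,\Q$ on every graph, so our algorithm achieves the upper bound.
\end{theorem}

\begin{proof}
\textit{Step 1: $\C\subseteq\lambda(1+a)\MP$.}
Let $x\in\C$. By \eqref{eq:cons}, $x(v)\le\lambda$, so only the blossom inequalities need checking. Let $|U|=n\ge3$ be odd, and write $\sum_{e\in E(U)}x_e=y\lambda(n-1)/2$. We must show that $y\le1+a$. The degree bounds give $y\le n/(n-1)$, which suffices if $n\ge1+1/a$.

Suppose that $n<1+1/a$, so that $a<1/2$. Averaging Lemma~\ref{lem:outer} over all pairs in $U$, and using $\sum_{v\in U}x(v)\ge y\lambda(n-1)$, gives
\[
y\,\big(2b(n-1)+\mu/\lambda\big)\le n(2b+\mu).
\]
On the other hand, $3\le n<(1+a)/a$ and $\mu/\lambda\ge(1-a)/a$ imply
\begin{align*}
(1+a)\big(2b(n-1)+\mu/\lambda\big)-n(2b+\mu)
&=2b\big(a(n-1)-1\big)+\mu\Big(\frac{1+a}\lambda-n\Big)\\
&\ge b\Big(4a-2+(1+a)\frac\mu\lambda\Big)\ge b\Big(\frac1a+3a-2\Big)>0.
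\end{align*}
Hence $y\le1+a$.

\medskip
\textit{Step 2: The upper bounds.}
For $x\in\C$, Step 1 gives $\|x\|_\A\le\lambda/a^2+\lambda/a$. Lemma~\ref{lem:outer} and $\mu\le\lambda/a$ give $\|Dx\|_\infty\le2b+\mu\le2-\lambda/a$. Thus $\|x\|_\Q\le\lambda/a^2+2$, and Theorem~\ref{thm:region} applies. Also $\lambda/a\le1-\beta\le\lambda+\mu$.

\medskip
\textit{Step 3: The lower bound.}
On the complete graph with $n>1/\lambda$ nodes, consider the policy that serves a uniformly random maximum matching of the nonempty nodes. Every node that has just received an entanglement is nonempty, and at most one nonempty node is left out. So $\C$ contains the uniform vector $x^n$ with $x^n(v)=\lambda-1/n$.

Under a blind policy, summing the first inequality of \eqref{eq:ceiling} over $e\in\delta(u)$ gives $\E S_u(t)\le a\,\E I_u(t)$. Also $\E I_u(t+1)\le\lambda+\beta\,\E K_u(t)$. Passing to limits of time averages and using \eqref{eq:cons},
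\[
s(u)\le a\Big(\lambda+\beta\,\frac{\lambda-s(u)}\mu\Big),\qquad\text{so}\qquad s(u)\Big(\frac\mu a+\beta\Big)\le\lambda(\mu+\beta)\le\lambda.
\]
Since $a\le\lambda/\mu$, we obtain $\rho\,(\lambda-1/n)(\mu^2/\lambda+\beta)\le\lambda$. Now let $n\to\infty$.
\end{proof}

For small $\lambda$ and $\mu$, Theorem~\ref{thm:price} leaves only an additive constant between $1$ and $2$ undetermined. For mixtures of i.i.d.\ schedules, the value $2$ cannot be improved.

\begin{theorem}\label{thm:tight}
Let $B=1$, $h=1-\beta$ and $\theta=a^2/\lambda$, so that $\theta=\lambda/h^2$. As $\theta\to0$ with $h\le\theta^2$,
\[
\frac1{\rho_{\mathrm{iid}}}=\frac\lambda{a^2}+2-O(\sqrt\theta).
\]
Moreover, neither coefficient in the inequality $\|x\|_{\Ci}\le\|x\|_\A+2\|x\|_\C$ can be replaced by a smaller constant.
\end{theorem}

\begin{proof}
For $B=1$ we have $a=\lambda/h=\theta h$, and the dynamics have a simple description. After service, each node is independently \emph{reset} with probability $h$ to a fresh Bernoulli$(a)$ value, and is otherwise unchanged. Let $F_v\ge L_v$ be the value at the latest reset. The processes $F_v$ are independent of one another and of the schedule.

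Fix an i.i.d.\ policy on the complete graph with $n$ nodes, with edge marginals $z_{uv}$, and consider it in steady state. Let $p_U=\Prob(L_v=1\ \forall v\in U)/a^{|U|}\le1$. Node $u$ is served at rate $a^2X_u$, where $X_u=\sum_vz_{uv}p_{uv}$. With $X=\frac1n\sum_uX_u$, we claim that
\begin{equation}\label{eq:claim}
X\le1-2\theta+O(\theta^{3/2}).
\end{equation}
All implied constants are absolute. We may assume that $X\ge1-2\theta$.

\medskip
\textit{Step 1: One, two and three nodes.}
Given $K(t)$, the nodes at time $t+1$ are independent with means $\lambda+\beta K_v(t)$. Stationarity therefore gives
\begin{equation}\label{eq:one}
p_u=1-\beta\theta X_u
\end{equation}
and $a^2p_{uv}=\lambda a(p_u+p_v)-\lambda^2+\beta^2\,\E[K_uK_v]$. Moreover,
\[
\E[K_uK_v]\le a^2p_{uv}(1-z_{uv})-a^3\sum_{w\ne u,v}(z_{uw}+z_{vw})p_{uvw}+a^4,
\]
where $a^4$ bounds the probability that $u$ and $v$ are served on two different edges. Substitute this, divide by $a^2h\beta^2$, and use $(1-\beta^2)/h\ge2\beta^2$. The result is
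\begin{equation}\label{eq:two}
\Big(2+\frac{z_{uv}}h\Big)p_{uv}+\theta\sum_{w\ne u,v}(z_{uw}+z_{vw})p_{uvw}\le p_u+p_v+O(h).
\end{equation}

Next, condition on $F_u=F_v=F_w=1$. The number of service phases since the latest reset of $u$ has mean at most $1/h$, and is independent of the schedule and of the other nodes' resets. In each of these phases, $u$ can be served only if it is scheduled with $v$, with $w$, or with another node whose current $F$-value is $1$. This has probability at most $z_{uv}+z_{uw}+a$. A union bound over the three nodes gives
\begin{equation}\label{eq:three}
p_{uvw}\ge1-3\theta-2(z_{uv}+z_{uw}+z_{vw})/h.
\end{equation}

\medskip
\textit{Step 2: Most attempts are on rarely used edges.}
Call $uv$ \emph{heavy} if $z_{uv}>h\sqrt\theta$, and \emph{light} otherwise. For small $\theta$, \eqref{eq:two} gives $p_{uv}\le1-\sqrt\theta/4$ on heavy pairs. Let $m=\frac1n\sum z_{uv}$, summed over ordered heavy pairs. Then $1-2\theta\le X\le1-m\sqrt\theta/4$, so $m\le8\sqrt\theta$.

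Give each ordered triple $(u,v,w)$ with $uv$ and $uw$ light the weight $z_{uv}z_{uw}/n$. By Cauchy--Schwarz, the total weight is at least $(X-m)^2=1-O(\sqrt\theta)$. Triples with $v=w$ have total weight at most $h\sqrt\theta$. Those with a given heavy pair $(v,w)$ have weight at most $h\sqrt\theta/n<z_{vw}/n$, hence at most $m$ in all. On the remaining triples, \eqref{eq:three} gives $p_{uvw}\ge1-O(\sqrt\theta)$. Thus
\[
Z:=\frac1n\sum_{u,v,w\text{ distinct}}z_{uv}z_{uw}\,p_{uvw}\ge1-O(\sqrt\theta).
\]

\medskip
\textit{Step 3: Conclusion.}
Multiply \eqref{eq:two} by $z_{uv}/n$ and sum over ordered pairs. Using $\sum_vz_{uv}\le1$ and \eqref{eq:one}, we obtain
\[
2X+2\theta Z\le\frac2n\sum_up_u+O(h)=2-2\beta\theta X+O(h).
\]
Since $Z$ and $\beta X$ are both at least $1-O(\sqrt\theta)$, this proves \eqref{eq:claim}.

The average node throughput is $\lambda\theta X$. It is linear in the service rates, so the bound on it holds throughout $\Ci$. For the vectors $x^n\in\C$ from the proof of Theorem~\ref{thm:price}, we conclude that
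\[
\liminf_{n\to\infty}\|x^n\|_{\Ci}\ge\frac1\theta+2-O(\sqrt\theta).
\]
Together with Theorem~\ref{thm:price}, this gives the first statement. For even $n$, averaging the perfect matchings shows that $\|x^n\|_\A\le1/\theta$. Since $\|x^n\|_\C\le1$, the second statement follows on letting $\theta\to0$.
\end{proof}

\subsection{Numerical Examples}

The algorithm of \cite{Srikant} schedules each node with probability at most $\lambda$. By \eqref{eq:ceiling}, it serves each node at rate at most $\lambda a^2$. On complete graphs, as $n\to\infty$, it therefore achieves at most a fraction $a^2\le(\lambda/\mu)^2$ of $\C$. Its reference chain has availability at most $a\le\lambda/\mu$, so $\Gamma_{\mathrm{coh}}=0$ when $\mu\ge2\lambda$. Table~\ref{tab} compares these bounds with Theorem~\ref{thm:price}.

\begin{table}[htbp]
\centering
\begin{tabular}{cccccc}
\toprule
$\lambda$&$\mu$&$\Gamma_{\mathrm{coh}}$&Algorithm of \cite{Srikant}&Our algorithm&Any blind scheduler\\
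\midrule
$0.1$&$0.2$&$0$&$\le0.25$&$\ge0.344$&$\le0.893$\\
$10^{-4}$&$10^{-3}$&$0$&$\le10^{-2}$&$\ge0.496$&$\le0.992$\\
$10^{-4}$&$10^{-2}$&$0$&$\le10^{-4}$&$\ge0.331$&$\le0.503$\\
$10^{-4}$&$10^{-1}$&$0$&$\le10^{-6}$&$\ge0.00978$&$\le0.00992$\\
\bottomrule
\end{tabular}
\caption{Fraction of the full capacity region achieved in the worst case over graphs. The entries evaluate the closed-form bounds and hold for every $B$.}
\label{tab}
\end{table}

The fraction guaranteed by Theorem~\ref{thm:price} is always below $1/2$. When $\mu\ll\lambda$ and $B$ is large, $\Gamma_{\mathrm{coh}}$ approaches one and remains the better guarantee.

\section{Conclusion}

Up to a factor of three, the only throughput constraint that blindness adds is that an attempt on $uv$ succeeds with probability at most $a_ua_v$. A linear program followed by a quadratic pruning step achieves this factor on every switch. For identical nodes, observing the memories is worth more than a constant factor in the worst case exactly when $\mu^2/\lambda$ is large. We do not know whether the factor three can be reduced to two, or whether schedules with memory can lower the additive constant in Theorem~\ref{thm:price}.

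\end{document}
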